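# A SHARP THRESHOLD FOR ITERATED COVARIANCE THRESHOLDING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ Gaussian samples in $\mathbb R^p$ with covariance $\Sigma=I+\theta vv^T$, where $v$ has $m$ nonzero entries equal to $\pm m^{-1/2}$, $p/n\to\gamma$ and $m^2/p\to\kappa$. We study all estimators built from sample covariance matrices by a fixed number of linear combinations, $C^1$ spectral functions, and odd Lipschitz $C^1$ entrywise functions acting at the noise level. We prove that this class has a sharp threshold in $s=\lim n\theta^2/m^2$, located at
$$s_*(\kappa)=\max_{D\ge0}\Big\{\operatorname{arcsinh}D-\frac{\kappa D^2}{1+\kappa D}\Big\}.$$
Above it, the class contains estimators of $\Sigma$ with arbitrarily small spectral norm error, and $\pm v$ can be recovered exactly. At or below it, no estimator in the class is asymptotically better in spectral norm than a constant multiple of the identity. The threshold is strictly smaller than the sample size that one round of covariance thresholding needs, by a factor of at least $2-o(1)$ as $\kappa\to0$.

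## 1. Introduction

Let $Y\in\mathbb R^{p\times n}$ have independent $\mathcal N(0,\Sigma)$ columns, where $\Sigma=I+\theta vv^T$ and $v$ has $m$ nonzero entries, each equal to $\pm m^{-1/2}$. Let $S=YY^T/n$. We ask when $\Sigma$ can be estimated in spectral norm by combining two operations: applying a function to the entries of a matrix, and applying a function to its eigenvalues. We fix $\theta$, let $p/n\to\gamma$ and $m^2/p\to\kappa$, and measure the sample size by
$$s=\lim \frac{n\theta^2}{m^2}=\frac{\theta^2}{\gamma\kappa}.$$

This is the critical regime of sparse principal components analysis. The leading eigenvector of $S$ is correlated with $v$ exactly when $s>1/\kappa$ [2, 16], and for $m\gg\sqrt p$ sparsity is believed not to help efficient algorithms [4]. Krauthgamer, Nadler and Vilenchik [14] proposed thresholding the entries of $S$ before computing its leading eigenvector. Deshpande and Montanari [9] proved that this succeeds when $m/\sqrt n$ is small enough.

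The thresholded matrix is an inner-product kernel matrix. For $\theta=0$, Cheng and Singer [7] found its limiting spectrum. Fan and Montanari [10] identified that limit as the free convolution of a Marchenko–Pastur law and a semicircle law, and proved convergence of the spectral norm for a large class of odd kernels. Building on this, Feldman, Misiakiewicz and Romanov [11] located the phase transition for a given odd kernel and optimized over the kernel.

These results concern one entrywise step followed by one spectral step. The free convolution in [10] suggests going further. The nonlinear part of a kernel matrix behaves spectrally like a new Wigner matrix, yet it still carries the signal. Conversely, the nonlinear part of a spectral function has entries that behave like new Gaussian variables, and these carry the signal too. Each operation therefore supplies fresh input to the other.

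We determine how far this alternation can go, for any fixed number of steps with smooth odd Lipschitz kernels and smooth spectral functions. The best limiting spectral norm error is $0$ if $s>s_*(\kappa)$, and it is the trivial value $\theta/2$ otherwise (Theorem 2.4). Below the threshold we also compute the largest attainable correlation with $vv^T$ (Theorem 2.5). At $\kappa=1$, principal components analysis needs $s>1$ and one round of thresholding needs $s\ge0.881$, whereas $s_*(1)\approx0.383$.

The lower bound concerns this class of estimators, not all polynomial-time algorithms. Novikov [15] obtains recovery for any fixed $s>0$ by enumerating subsets of coordinates, in a polynomial time whose exponent grows as $s$ decreases. Our estimators use a fixed number of eigendecompositions of size $O(p)$.

Alternating entrywise and spectral steps have been studied for other problems. Yun and Dudeja [19], extending Speicher and Wendel [18], analyze three such steps for denoising a rotationally invariant matrix of high rank. We allow any fixed number of steps and follow a rank-one signal, which does not affect limiting distributions of entries or eigenvalues.

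Our expansions use graph matrices [1], which Potechin and Xu [17] recently used to obtain sharp bounds for the Lovász theta function. Vector iterations have analogous expansions in trees [12] and analogous optimality theorems [6]. A sharp constant at sparsity $\sqrt p$ was obtained for message passing in the planted clique problem [8]. We also recall, without having checked the source, recent work of Kunisky and Mao that lowers that constant by counting graphs of bounded treewidth. We do not claim the idea that a growth rate of graphs sets such a constant.

Section 2 states the results. Sections 3 and 4 treat polynomial operations, Section 5 passes to general ones, and Section 6 completes the proofs. The combinatorial arguments are in Appendix A.

## 2. Main theorems and discussion

### 2.1. Background and statement of results

The following assumption holds throughout.

**Assumption 2.1.** The columns $y_1,\dots,y_n$ of $Y$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma=I+\theta vv^T$ and $\theta>0$ fixed. The vector $v\in\{0,\pm m^{-1/2}\}^p$ has $m$ nonzero entries. As $n\to\infty$, $p/n\to\gamma\in(0,\infty)$ and $m^2/p\to\kappa\in(0,\infty)$.

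We allow the sample to be split into a fixed number $r$ of batches, of sizes $n_a$ with $n_a/n\to t_a>0$. Let $S_a$ be the average of $y_\mu y_\mu^T$ over batch $a$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms.

**Definition 2.2.** For an odd function $k:\mathbb R^d\to\mathbb R$ and a tuple $A=(A^1,\dots,A^d)$ of $p\times p$ matrices, the **kernel map** $k[A]$ is the matrix with zero diagonal and
$$k[A]_{ij}=p^{-1/2}k\big(\sqrt p\,A^1_{ij},\dots,\sqrt p\,A^d_{ij}\big),\qquad i\ne j.$$

Up to the asymptotically constant scale $\sqrt{p/n}$, $k[S]$ is the matrix studied in [10, 11]. Oddness makes the map respect sign changes of the variables.

**Definition 2.3.** A **procedure** is a matrix obtained from $I,S_1,\dots,S_r$ by finitely many of the following operations, chosen independently of $n$:

1. transposition and linear combination;
2. a kernel map, with $k$ odd and $C^1$ with bounded gradient;
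3. a **spectral map**: assemble matrices already computed into a symmetric block matrix $A$, form $h(A)$ for some $h\in C^1(\mathbb R)$, and extract a block.

The class of procedures is denoted by $\mathcal F$.

Matrix products are included, since $AB$ is a corner block of
$$\begin{pmatrix}0&A&0\\A^T&0&B\\0&B^T&0\end{pmatrix}^2.\tag{1}$$

Put
$$\varphi_\kappa(D)=\operatorname{arcsinh}D-\frac{\kappa D^2}{1+\kappa D},\qquad s_*(\kappa)=\max_{D\ge0}\varphi_\kappa(D).$$

**Theorem 2.4.**

1. *If $s>s_*(\kappa)$, then for every $\varepsilon>0$ there is a symmetric procedure $\hat\Sigma$, depending only on $(\theta,\gamma,\kappa,\varepsilon)$, such that $\mathbb P[\|\hat\Sigma-\Sigma\|\le\varepsilon]\to1$.*
2. *If $s\le s_*(\kappa)$, then every procedure $F$ satisfies $\mathbb P[\|F-\Sigma\|\ge\theta/2-\varepsilon]\to1$ for all $\varepsilon>0$.*

The error $\theta/2$ is attained by $(1+\theta/2)I$, which ignores the data. Part 2 follows from a more precise result.

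**Theorem 2.5.** *Suppose $s\le s_*(\kappa)$, and let $D_*$ be the least nonnegative solution of $\varphi_\kappa(D)=s$. Let $F$ be a procedure.*

1. *The quantities $v^TFv$ and $p^{-1/2}\|F\|_F$ converge in probability to constants $a(F)$ and $b(F)$, and*
$$|a(F)|\le\sqrt{1+\kappa D_*}\;b(F).\tag{2}$$
*No smaller constant is valid for all procedures.*
2. *If $F$ is symmetric with eigenpairs $(\lambda_i,u_i)$, then $p^{-1}\sum_i\delta_{\lambda_i}$ and $\sum_i\langle u_i,v\rangle^2\delta_{\lambda_i}$ converge weakly in probability to compactly supported laws $\mu_F$ and $\nu_F$. Moreover,*
$$\nu_F\ll\mu_F,\qquad\int\Big(\frac{d\nu_F}{d\mu_F}\Big)^2d\mu_F\le1+\kappa D_*.$$

**Corollary 2.6.** *If $s\le s_*(\kappa)$, the leading eigenvector of a symmetric procedure $F$ is asymptotically orthogonal to $v$, provided $\mu_F$ has no atom at the upper endpoint of its support. If $s>s_*(\kappa)$, then $\pm v$ can be recovered exactly, with probability tending to one, from the leading eigenvector of a procedure by one matrix-vector product and rounding.*

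*Proof.* Let $E$ be that endpoint and $\eta>0$. With probability tending to one, $\lambda_1\ge E-\eta$ and $\langle u_1,v\rangle^2\le\nu_F([E-\eta,\infty))+\eta$. The right side tends to $\nu_F(\{E\})=0$ as $\eta\to0$.

For the second claim, set aside a batch small enough that the rest of the sample is still above the threshold, and let $S'$ be its sample covariance. Apply Theorem 2.4 to the rest with $\varepsilon=\theta/10$. The leading eigenvector $u$ of $\hat\Sigma$ has $\langle u,v\rangle^2\ge4/5$. By Bernstein's inequality, $(S'-I)u$ differs from $\theta\langle u,v\rangle v$ by $O(\sqrt{\log p/n})=o(m^{-1/2})$ in every coordinate, with probability tending to one. Its $m$ largest coordinates in absolute value give the support and signs of $\pm v$. □

The same method bounds what one round can do.

**Proposition 2.7.** *Suppose $s<\operatorname{arcsinh}(1/\kappa)$, and let $F$ be a procedure whose kernel maps are applied only to $(S_1,\dots,S_r)$. Then inequality (2) and the conclusions of Theorems 2.4(2) and 2.5(2) hold for $F$, with $(1-\kappa\sinh s)^{-1}$ in place of $1+\kappa D_*$.*

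### 2.2. Discussion and open questions

Iteration helps for every $\kappa$. Put $L=D/(1+\kappa D)$, so that $L\le D$ and $L<1/\kappa$. Since $\operatorname{arcsinh}x-x$ is decreasing,
$$\varphi_\kappa(D)=\operatorname{arcsinh}D-D+L\le\operatorname{arcsinh}L<\operatorname{arcsinh}(1/\kappa).$$
Substituting $D=t\kappa^{-1/2}$ and optimizing in $t$ gives the last row of the following table.

| | sample size $s$ | $\kappa\to0$ | $\kappa\to\infty$ |
|---|---|---|---|
| principal components | $1/\kappa$ | $1/\kappa$ | $1/\kappa$ |
| one round (lower bound) | $\operatorname{arcsinh}(1/\kappa)$ | $\log\frac2\kappa+o(1)$ | $\frac1\kappa\big(1-\frac{1+o(1)}{6\kappa^2}\big)$ |
| all procedures | $s_*(\kappa)$ | $\frac12\log\frac2{e\kappa}+o(1)$ | $\frac1\kappa\big(1-\frac{2^{7/4}+o(1)}{3\sqrt\kappa}\big)$ |

For very sparse spikes, iteration saves asymptotically at least half of the samples. For denser spikes, its relative gain over principal components is of order $\kappa^{-1/2}$, against at most $\kappa^{-2}$ for one round.

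The lower bounds also cover soft thresholding, provided its kinks carry no mass (Remark 5.6). We do not treat kernels that are not odd, non-Gaussian data, or a number of steps growing with $n$. It would be interesting to find the thresholds in those settings.

### 2.3. Outline of proof

1. We expand polynomial procedures in asymptotically orthogonal matrices indexed by series-parallel networks. Matrix products correspond to series composition, and entrywise products to parallel composition.
2. The limit of $v^TFv$ is a linear functional of this expansion. Its squared norm is a generating function of networks, which is finite exactly when $s\le s_*$.
3. We approximate general procedures by polynomial ones. Approximation in normalized Frobenius norm cannot detect a spike, so we also approximate the change that the spike causes, in unnormalized Frobenius norm.
4. Below the threshold, the bounded functional gives (2). Above it, some procedure nearly preserves $v$ while suppressing most other directions, and a small fresh batch then suffices to estimate $\Sigma$.

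## 3. Moment bounds for equivariant polynomials

Write $Y=\Sigma^{1/2}X$, where $X$ has i.i.d. standard Gaussian entries. A matrix function $F$ of the data is **equivariant** if $F(UXV)=UF(X)U^T$ for all signed permutation matrices $U,V$ such that $V$ preserves the batches. Procedures are equivariant, so the statements of Section 2 do not depend on the choice of $v$. We take $v$ uniformly distributed and independent of $X$, and write
$$F_X=F(X),\qquad F_Y=F(Y),\qquad\delta F=F_Y-F_X.$$

The norms $\|A\|_q=(\mathbb E\,p^{-1}\operatorname{Tr}|A|^q)^{1/q}$ satisfy Hölder's inequality. We often use Gaussian hypercontractivity: a scalar polynomial $f$ of degree $d$ in $X$ has $\|f\|_{L^q}\le(q-1)^{d/2}\|f\|_{L^2}$ for $q\ge2$.

**Lemma 3.1.** *Let $R$ be an equivariant matrix polynomial of degree at most $d$. Let $f$ be a scalar polynomial of degree at most $d$ that is invariant under signed permutations of the rows other than $i,j$. The following hold with constants independent of $n$ and of the coefficients of $R$ and $f$.*

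1. *For each $q<\infty$, $\|R_X\|_q\le C_q\|R_X\|_1$.*
2. *For any complex matrix $\Delta$ that is a function of $X$,*
$$\mathbb E\|\Delta\,\delta R\|_F^2+\mathbb E\|\delta R\,\Delta\|_F^2\le C\|\Delta\|_4^2\;\mathbb E\|\delta R\|_F^2.$$
3. $\mathbb E[f(Y)^2\mid v]\le C\,\mathbb Ef(X)^2$.

*Proof.* (1) Since $\|R\|_2\le\|R\|_1^{1/3}\|R\|_4^{2/3}$, it suffices to prove $\|R\|_{2q}\le C\|R\|_2$ for integers $q$. For the diagonal part this is hypercontractivity.

Expand the off-diagonal entries in products of Hermite polynomials. Group the terms by the isomorphism type of their bipartite multigraph $\Gamma$, whose two rows $i,j$ are marked and whose columns are labeled by batch. This gives boundedly many orthogonal pieces. Each is a multiple of the matrix $M_\Gamma$ that sums over injective placements of $\Gamma$. If $\Gamma$ has $V$ vertices, then $\|M_\Gamma\|_2^2\asymp p^{V-1}$.

By sign equivariance, the marked vertices have odd degree and all others have even degree. So the marked vertices are joined by a path, say of length $l$.

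We now use the coloring argument of [1]. Color every index independently and uniformly by a vertex of $\Gamma$, and keep only placements that send each vertex to an index of its own color. Then $M_\Gamma$ is a constant multiple of the average of the resulting matrices $M'$.

A nonzero term of $\mathbb E\operatorname{Tr}(M'M'^T)^q$ consists of $2q$ copies of $\Gamma$, in which the image of each edge coincides with the image of the same edge in another copy. Each vertex off the path therefore takes at most $q$ values. The copies of the path form a closed walk with at most $ql$ distinct edges, hence at most $ql+1$ vertices. There are thus $O(p^{q(V-1)+1})$ nonzero terms, each bounded. This gives $\|M_\Gamma\|_{2q}\le C\|M_\Gamma\|_2$.

(2) The matrix $R'=\mathbb E[\delta R\,\delta R^T\mid X]$ is a positive semidefinite equivariant polynomial, with $p\|R'\|_1=\mathbb E\|\delta R\|_F^2$. By (1),
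$$\mathbb E\|\Delta\,\delta R\|_F^2=\mathbb E\operatorname{Tr}\Delta^*\Delta R'\le p\|\Delta\|_4^2\|R'\|_2\le Cp\|\Delta\|_4^2\|R'\|_1.$$
Transposition gives the other bound.

(3) We use the low-degree likelihood ratio, as in [3]. Let $h_k$ be the orthonormal Hermite polynomials, and let $c_k$ be the mean of $h_{2k}$ under $\mathcal N(0,1+\theta)$. On polynomials of degree at most $2d$, the functional $g\mapsto\mathbb E[g(Y)\mid v]$ is the Gaussian inner product with
$$\Lambda_v=\sum_{k_1+\dots+k_n\le d}\ \prod_{\mu=1}^n c_{k_\mu}h_{2k_\mu}\big((X^Tv)_\mu\big).$$
Orthogonality gives $\langle\Lambda_{v'},\Lambda_{v''}\rangle\le C\sum_{l\le d}(n\langle v',v''\rangle^2)^l$.

Let $v',v''$ be independent random signed permutations of $v$ that fix coordinates $i,j$. Then $m|\langle v',v''\rangle|\le2+H$, where $H$ is hypergeometric with bounded mean and hence bounded moments. Since $n/m^2$ is bounded, so is $\|\mathbb E_{v'}\Lambda_{v'}\|_{L^2}$. By invariance,
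$$\mathbb E[f(Y)^2\mid v]=\langle f^2,\mathbb E_{v'}\Lambda_{v'}\rangle\le C\|f\|_{L^4}^2,$$
and hypercontractivity finishes the proof. □

## 4. Expansion of polynomial procedures in series-parallel networks

Let $\mathcal P$ be the class generated from $I,S_1,\dots,S_r$ by transposition, linear combinations, matrix products and kernel maps with odd polynomial $k$. In this section we describe the limits of its elements.

We consider multigraphs with two ordered terminals and edges colored by $\{1,\dots,r\}$. Series composition is written $\alpha\beta$, parallel composition $\alpha\parallel\beta$, and exchange of the terminals $\alpha^T$.

**Definition 4.1.** Links, strands and bundles are defined recursively.

- A **link** is a single edge or a bundle.
- A **strand** is a single edge or a series composition of at least two links.
- A **bundle** is a parallel composition of an odd number, at least three, of strands.

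A **network** is a strand or a bundle.

Each network is uniquely a series composition of links, and uniquely an unordered parallel composition of an odd number of strands. Its terminals have odd degree and its other vertices have even degree.

Let $\alpha$ be a parallel composition of any number of strands, with $u(\alpha)$ nonterminal vertices and edge colors $a(e)$. A *placement* $\iota$ assigns distinct rows to the vertices and distinct columns to the edges, with $\iota(e)$ in batch $a(e)$. For $i\ne j$, define
$$z_{ij}(\alpha)=p^{-u(\alpha)/2}\prod_en_{a(e)}^{-1/2}\ \sum_\iota\ \prod_{e=\{x,y\}}X_{\iota(x)\iota(e)}X_{\iota(y)\iota(e)},$$
where the sum is over placements sending the terminals to $i,j$. Let $[\alpha]$ have zero diagonal and off-diagonal entries $p^{-1/2}z_{ij}(\alpha)$. Then $\mathbb Ez_{ij}(\alpha)z_{ij}(\beta)\to\langle\alpha,\beta\rangle$, the number of isomorphisms from $\alpha$ to $\beta$. Here isomorphisms act on vertices and edges and preserve colors and terminals.

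Let $\mathcal V$ be the space of finite linear combinations of isomorphism classes of networks and an extra symbol $\mathbf 1$. We declare $\mathbf 1$ to be a unit vector orthogonal to all networks, and put $[\mathbf 1]=I$. Then $\|[\xi]_X\|_2\to\|\xi\|$ for $\xi\in\mathcal V$. Write $A\simeq B$ if $\|A_X-B_X\|_2\to0$. For the single edge $e_a$ of color $a$,
$$S_a\simeq I+\sqrt{\gamma/t_a}\,[e_a].$$

**Proposition 4.2.** *For strands $\sigma,\sigma_1,\dots,\sigma_d$,*
$$z_{ij}(\sigma)\,z_{ij}(\sigma_1\parallel\dots\parallel\sigma_d)=z_{ij}(\sigma\parallel\sigma_1\parallel\dots\parallel\sigma_d)+\sum_{l=1}^d\langle\sigma,\sigma_l\rangle\,z_{ij}(\parallel_{l'\ne l}\sigma_{l'})+o_{L^2}(1).\tag{3}$$
*For links $\pi,\pi_1,\dots,\pi_d$ with $d\ge1$,*
$$[\pi][\pi_1\cdots\pi_d]\simeq[\pi\pi_1\cdots\pi_d]+\langle\pi^T,\pi_1\rangle\big([\pi_2\cdots\pi_d]+c_\pi[\pi_1\cdots\pi_d]\big).\tag{4}$$
*Here $c_{e_a}=\sqrt{\gamma/t_a}$, and $c_\pi=0$ for bundles. An empty composition contributes $1$ in (3) and $I$ in (4).*

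The proof is in Appendix A. For single edges, (3) amounts to the leading term of the Hermite decomposition in [10].

Define the weight
$$w(\alpha)=\kappa^{u(\alpha)/2}\prod_e(s\,t_{a(e)})^{1/2}.$$
Distinct edges use independent columns, and $\mathbb E[Y_{i\mu}Y_{j\mu}\mid v]=\theta v_iv_j$ for $i\ne j$. Hence, if $\alpha$ consists of $d\ge1$ parallel strands,
$$\mathbb E[z_{ij}(\alpha)(Y)\mid v]=\operatorname{sign}(v_iv_j)^d\,(w(\alpha)+o(1)),\tag{5}$$
with $\operatorname{sign}0=0$. Define a linear functional on $\mathcal V$ by $\ell(\mathbf 1)=1$ and $\ell(\alpha)=\sqrt\kappa\,w(\alpha)$.

**Lemma 4.3.**

1. *Every $Q\in\mathcal P$ satisfies $Q\simeq[\xi]$ for some $\xi\in\mathcal V$, and every $\xi$ arises in this way.*
2. *If $Q\in\mathcal P$ and $Q\simeq[\xi]$, then $p^{-1}\operatorname{Tr}Q_X\to\langle\mathbf 1,\xi\rangle$ and $p^{-1}\|Q_X\|_F^2\to\|\xi\|^2$ in probability. Also $v^TQ_Yv$ is bounded in $L^2$, and its mean tends to $\ell(\xi)$.*
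3. *For $Q\in\mathcal P$ there is $R<\infty$ such that $\limsup_n\|Q_X\|_q\le R$ for all $q<\infty$.*
4. *For each tuple $Q$ in $\mathcal P$ there are a tuple $A$ in $\mathcal P$ and an odd polynomial map $P$ with $\sqrt p\,Q_{ij}=P(\sqrt p\,A_{ij})$ for $i\ne j$. Given $v$, each of $\sqrt p\,(A_X)_{ij}$ and $\sqrt p\,(A_Y)_{ij}$ converges in moments to a possibly degenerate Gaussian vector, whose law depends only on $\operatorname{sign}(v_iv_j)$.*

*Proof.* (1) The operations defining $\mathcal P$ respect $\simeq$, by Lemma 3.1(1), hypercontractivity and Hölder's inequality. By (4) and induction on length, the matrices $[\xi]$ are, up to $\simeq$, exactly the noncommutative polynomials in link matrices. By (3), their scaled off-diagonal entries are, up to $o_{L^2}(1)$, exactly the odd polynomials in strand entries. This proves the first assertion. The second follows from the same two recurrences by induction on the number of edges.

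(2) Network matrices have zero diagonal, which gives the limit of the trace. Applying this to $QQ^T$ shows that $p^{-1}\|Q_X\|_F^2$ converges in $L^2$ to a constant, which must be $\|\xi\|^2$. For an equivariant polynomial $E$ of bounded degree, Lemma 3.1(3) and $m\asymp\sqrt p$ give
$$\|v^TE_Yv\|_{L^2}\le C\|(E_X)_{11}\|_{L^2}+Cm\|(E_X)_{12}\|_{L^2}\le C'\|E_X\|_2.$$
Apply this to $Q$ and to $Q-[\xi]$, and use (5).

(3) The completion of $\mathcal V$ is the full Fock space over the span of the links. By (4), left multiplication by a link acts as a creation operator, plus an annihilation operator, plus a multiple of a projection. It is therefore bounded. So $Q$ acts as a bounded operator $T$, and $\|Q_X\|_{2q}^{2q}\to\langle\mathbf 1,(TT^*)^q\mathbf 1\rangle\le\|T\|^{2q}$.

(4) Equation (3) is the recurrence for Wick products of centered Gaussian variables with covariance $\langle\sigma,\sigma'\rangle$. By Lemma 3.1(3), it also holds at $Y$. At $X$, nonempty parallel compositions have mean zero. At $Y$, their means (5) are those of the Wick products after shifting the Gaussian variables by $\operatorname{sign}(v_iv_j)w(\sigma)$. So strand entries converge jointly in moments to Gaussian vectors in both cases.

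Choose elements of $\mathcal P$ equivalent to the strands appearing in $Q$. The scaled off-diagonal entries of $Q$ are odd polynomials in theirs, up to remainders that come from matrices in $\mathcal P$. These remainders tend to zero in all moments, at $X$ and at $Y$. Append the remainder matrices to the tuple to obtain $A$. □

Since distinct networks are orthogonal, the squared norm of $\ell$ is
$$\sup_{\|\xi\|\le1}\ell(\xi)^2=1+\kappa D,\qquad D=\sum_{\text{networks }\alpha}\frac{w(\alpha)^2}{\langle\alpha,\alpha\rangle}\in[0,\infty].\tag{6}$$
We compute $D$ by the usual decomposition of series-parallel graphs; see [5].

**Lemma 4.4.** *If $s\le s_*(\kappa)$, then $D=D_*$. If $s>s_*(\kappa)$, then the sum in (6) diverges even when restricted to bundles.*

*Proof.* Let $L$ and $G$ be the sums restricted to links and to strands. Single edges contribute $s$. In a series composition the summands multiply, with a factor $\kappa$ for each junction. In a parallel composition they multiply, with a factor $1/d!$ for a strand repeated $d$ times. Thus, in $[0,\infty]$,
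$$G=s+\sum_{d\ge2}\kappa^{d-1}L^d,\qquad L=s+\sum_{d=3,5,\dots}\frac{G^d}{d!},\tag{7}$$
and $D=\sum_{d\ge1}\kappa^{d-1}L^d=\sinh G$.

If $D<\infty$, then $L=D/(1+\kappa D)$ and $\operatorname{arcsinh}D=G=s+D-L$. That is, $\varphi_\kappa(D)=s$. So $s>s_*$ forces $D=G=\infty$, and then the sum over bundles in (7) diverges.

If $s\le s_*$, then $G_*=\operatorname{arcsinh}D_*$ and $L_*=D_*/(1+\kappa D_*)$ solve (7). The right sides of (7) are increasing. By induction on $N$, the sums over strands and links with at most $N$ edges are at most $G_*$ and $L_*$. Hence $D\le D_*$. Since $D$ is then a solution of $\varphi_\kappa(D)=s$, equality holds. □

## 5. Extension to non-polynomial maps

For equivariant sequences $F,F'$, define the pseudometric
$$\operatorname{dist}(F,F')=\limsup_{n\to\infty}\mathbb E\min\big\{1,\ p^{-1/2}\|F_X-F'_X\|_F+\|\delta F-\delta F'\|_F\big\}.$$
We use the same notation for tuples and block matrices, to which Lemma 3.1 applies block by block. This section proves the following.

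**Proposition 5.1.** *The classes $\mathcal F$ and $\mathcal P$ have the same closure $\mathcal C$ under $\operatorname{dist}$.*

If $A,B$ are symmetric with eigenpairs $(x_a,u_a)$ and $(x'_b,u'_b)$, then
$$\|h(A)-h(B)\|_F^2=\sum_{x_a\ne x'_b}\Big|\frac{h(x_a)-h(x'_b)}{x_a-x'_b}\Big|^2\langle u_a,(A-B)u'_b\rangle^2.\tag{8}$$
In particular, Lipschitz spectral functions are Lipschitz in Frobenius norm. So are kernel maps with bounded gradient.

**Lemma 5.2.** *Let $F\in\mathcal F$. With probability tending to one, at both $X$ and $Y$, we have $\|F\|\le C$ and $F$ agrees with each of the following:*

- *a procedure whose spectral functions are compactly supported;*
- *an equivariant function of the data that is $Cp^{-1/2}$-Lipschitz in Frobenius norm.*

*Proof.* First suppose the spectral functions of $F$ are compactly supported. Then $F$ is a Lipschitz function of $(S_a)$, uniformly in $n$. Replace $S_a$ by the spectral truncation $\min(S_a,K)$. For large $K$ this changes nothing, with probability tending to one. The truncation is $Cp^{-1/2}$-Lipschitz in the data, by (8) applied to $\min(x^2,K)$ and the symmetric dilation of the batch.

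The resulting function $\tilde F$ has $\|\tilde F\|_F\le C\sqrt p$. By equivariance, $\mathbb E\tilde F_X$ is a bounded multiple of $I$. Gaussian concentration and a union bound over a $1/4$-net of pairs of unit vectors give $\|\tilde F_X\|\le C$ with probability tending to one. Since $\Sigma^{1/2}=I+cvv^T$,
$$\|\delta S_a\|_F\le C\|(S_a)_Xv\|.\tag{9}$$
Hence $\|\delta F\|_F$, and therefore $\|F_Y\|$, is also bounded with probability tending to one.

For general $F$, use this bound inductively to cut off each spectral function outside the spectrum of its argument. □

**Lemma 5.3.** *If $Q\in\mathcal P$, then $\sup_n\mathbb E\|\delta Q\|_F^2<\infty$.*

*Proof.* We use induction, starting from (9). For products,
$$\delta(AB)=\delta A\,B_X+A_X\,\delta B+\delta A\,\delta B.$$
Lemma 3.1(2) bounds the first two terms. Hypercontractivity bounds the third, because $\|\delta A\|_F^2$ is a polynomial in $X$ whose law does not depend on $v$.

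For an odd $C^1$ function $f$, put $f^*(x)=\sup_{|x'|\le|x|}|\nabla f(x')|$. Suppose the lemma holds for a tuple $A$. Apply the mean value theorem to each entry, followed by Cauchy–Schwarz and hypercontractivity given $v$. This yields
$$p^{-1}\mathbb E\|f[A]_X\|_F^2+\mathbb E\|\delta f[A]\|_F^2\le C_A\max_{i\ne j,\ v,\ W\in\{X,Y\}}\mathbb E\big[f^*(\sqrt p\,(A_W)_{ij})^4\mid v\big]^{1/2}.\tag{10}$$
For polynomial $f$, the right side is bounded by Lemma 3.1(3) and hypercontractivity. □

We next vary the function while keeping its argument fixed.

**Lemma 5.4.** *Let $k$ be odd, and let $k$ and $h$ be $C^1$ with derivatives of polynomial growth.*

1. *For a tuple $Q$ in $\mathcal P$, $k[Q]$ is a limit of elements of $\mathcal P$. It is also a limit of matrices $k_l[Q]$, with $k_l$ odd, $C^1$ and compactly supported.*
2. *For a symmetric block matrix $Q$ over $\mathcal P$, $h(Q)$ is a limit of matrices $h_l(Q)$. The $h_l$ may be chosen to be polynomials, or to lie in $C^1_c(\mathbb R)$.*

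*Proof.* (1) The second assertion follows from (10) by multiplying $k$ by even smooth cutoffs.

For the first, use Lemma 4.3(4) to write $k[Q]=f[A]$ with $f=k\circ P$. For every $\eta>0$ there is an odd polynomial $q$ such that
$$|\nabla(f-q)(x)|\le\eta\,e^{|x|^{3/2}}\quad\text{for all }x.$$
To construct it, cut $f$ off, extend it periodically with a long period, take a Fejér mean, and replace each exponential by a Taylor polynomial. Each step has arbitrarily small error in this weighted norm. Finally take the odd part.

The function $(f-q)^*$ is continuous with polynomial growth. So the expectations in (10), applied to $f-q$, converge to their Gaussian values, which are $O(\eta^4)$.

(2) Take $R\ge1$ as in Lemma 4.3(3). By Lemmas 3.1(2) and 5.3,
$$\limsup_n\mathbb E\|Q_X^a\,\delta Q\|_F^2\le CR^{2a},$$
with $C$ independent of $a\ge0$. Given $\varepsilon>0$, Markov's inequality therefore gives a $K$ such that, for every fixed $N$, the event
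$$\|Q_X^a\,\delta Q\|_F\le K(2R)^a\quad\text{for all }0\le a\le N$$
has probability at least $1-\varepsilon$ for large $n$. Put $\rho=2R+K$. Expand $(Q_X+\delta Q)^N\delta Q$ into products of factors $Q_X^a\delta Q$. On this event we get $\|Q_Y^N\delta Q\|_F\le K\rho^N$, and by symmetry $\|\delta Q\,Q_X^N\|_F\le K\rho^N$.

Choose $h_l$ of either kind so that $f=h-h_l$ satisfies $|f|,|f'|\le\eta$ on $[-2\rho,2\rho]$. Since $f'$ has polynomial growth, for large $N$ we have $|f'(x)|\le\eta(1+|x/\rho|^N)$ on all of $\mathbb R$. By (8), $\|\delta f(Q)\|_F\le3\eta K$ on the event above. Also $\limsup_n\|f(Q_X)\|_2\le C\eta(1+2R)$. Let $\eta\to0$ and then $\varepsilon\to0$. □

We now vary the argument while keeping the function fixed.

**Lemma 5.5.** *Let $\Phi$ be a kernel map as in Definition 2.3, or a spectral map with $h\in C_c^1(\mathbb R)$. If $F$ lies in the closure of $\mathcal P$ and $F^l\to F$, then $\Phi(F^l)\to\Phi(F)$.*

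*Proof.* Since $\Phi$ is Lipschitz, only the $\delta$ term of the distance needs attention. Fix $Q$ over $\mathcal P$ with $\operatorname{dist}(F,Q)<\varepsilon$, symmetric in the spectral case, and put $Z=\delta Q$. For large $l$, replacing both $\delta F$ and $\delta F^l$ by $Z$ costs $O(\varepsilon)$. It therefore suffices to show that
$$\big\|\Phi(F_X+Z)-\Phi(F_X)-\Phi(F^l_X+Z)+\Phi(F^l_X)\big\|_F\to0\tag{11}$$
in probability, as $n\to\infty$ and then $l\to\infty$.

*Kernel maps.* The $(i,j)$ entry in (11) is the inner product of $Z_{ij}$ with
$$\int_0^1\Big(\nabla k\big(\sqrt p\,(F_X+tZ)_{ij}\big)-\nabla k\big(\sqrt p\,(F^l_X+tZ)_{ij}\big)\Big)\,dt.$$
By exchangeability of the entries, $\sqrt p\,(F_X)_{ij}$ is tight and $\sqrt p\,(F_X-F^l_X)_{ij}\to0$ in probability. By Lemma 3.1(3), $\sqrt p\,Z_{ij}$ is bounded in $L^2$, uniformly in $i\ne j$ and $v$. The integral is bounded, so it tends to zero in $L^4$, with the same uniformity. Cauchy–Schwarz, hypercontractivity for $Z_{ij}$ and Lemma 5.3 now give (11).

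*Spectral maps.* By Lemma 5.3, we may work on the event $\|Z\|_F\le K$ for a large constant $K$. The functions $(x-\zeta)^{-2}$ with $|\operatorname{Im}\zeta|>2K$ span a dense subspace of $C_0(\mathbb R)$. Indeed, a finite measure annihilating them has a Stieltjes transform that is constant, hence zero, on both half-planes.

Approximating $h'$ uniformly and using (8), we may thus assume $h(x)=(x-\zeta)^{-1}$. With $B=(F_X-\zeta)^{-1}$,
$$h(F_X+Z)-h(F_X)=\sum_{d\ge1}(-BZ)^dB,$$
and the series converges geometrically. The same holds for $B^l=(F_X^l-\zeta)^{-1}$.

The matrix $B-B^l$ is a bounded function of $X$ that tends to zero in $\|\cdot\|_2$, and hence in $\|\cdot\|_4$. By Lemma 3.1(2), $(B-B^l)Z$ and $Z(B-B^l)$ tend to zero in Frobenius norm. Every factor $B$ in the series is adjacent to a factor $Z$, so (11) follows term by term. □

*Proof of Proposition 5.1.* By Lemma 5.2 we may assume that the spectral functions of procedures are compactly supported. Suppose $F$ is a limit of elements $Q^l$ of $\mathcal P$, and let $\Phi$ be an allowed map. Then $\Phi(Q^l)\to\Phi(F)$ by Lemma 5.5, and each $\Phi(Q^l)$ is in the closure of $\mathcal P$ by Lemma 5.4. By induction, $\mathcal F$ lies in the closure of $\mathcal P$.

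Conversely, suppose a tuple $Q$ in $\mathcal P$ is a limit of procedures. By Lemma 5.4 and (1), a polynomial kernel map or matrix product applied to $Q$ is a limit of allowed maps applied to $Q$. Each of these is a limit of procedures by Lemma 5.5. Induction again completes the proof. □

**Remark 5.6.** Let $F\in\mathcal C$, and let $k:\mathbb R\to\mathbb R$ be odd, Lipschitz, and $C^1$ off a finite set $K_0$. Suppose the probability that $\sqrt p\,(F_X)_{12}$ is within $\eta$ of $K_0$ vanishes as $n\to\infty$ and then $\eta\to0$. Then $k[F]\in\mathcal C$.

To see this, let $k_l$ be even-kernel mollifications of $k$. The difference quotients of $k-k_l$ are uniformly bounded. They tend to zero uniformly when one endpoint lies in a compact set avoiding $K_0$. Replacing $\delta F$ by $Z$ and arguing as for (11) gives $k_l[F]\to k[F]$. The lower bounds below are proved for all of $\mathcal C$, so they cover such steps.

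## 6. Proofs of the main theorems

**Lemma 6.1.** *For $F\in\mathcal C$, the quantities $v^TF_Yv$, $p^{-1/2}\|F_Y\|_F$ and $p^{-1}\operatorname{Tr}F_Y$ converge in probability to constants that depend continuously on $F$. Call the first two $a(F)$ and $b(F)$. If $Q\in\mathcal P$ and $Q\simeq[\xi]$, then $a(Q)=\ell(\xi)$ and $b(Q)=\|\xi\|$.*

*Proof.* For any equivariant $E$,
$$\|E_Yv\|\le\|E_Xv\|+\|\delta E\|_F,\qquad\mathbb E\big[\|E_Xv\|^2\mid X\big]=p^{-1}\|E_X\|_F^2.\tag{12}$$
So all three quantities change little in probability under a small change in $\operatorname{dist}$. It thus suffices to treat $Q\in\mathcal P$. Lemmas 4.3(2) and 5.3 give the last two limits.

For a procedure $F$, Lemma 5.2 and Gaussian concentration show that $v^TF_Yv$ differs from an independent copy of itself by $o(1)$ in probability. By Proposition 5.1 and (12), the same is true of $v^TQ_Yv$. This variable is bounded in $L^2$ and its mean tends to $\ell(\xi)$, so it converges to $\ell(\xi)$ in probability. □

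*Proof of Theorem 2.5.* By (6) and Lemmas 4.3(1), 4.4 and 6.1, inequality (2) holds on $\mathcal P$ and its constant is optimal there. By continuity and Proposition 5.1, it holds on $\mathcal C$ and is optimal on $\mathcal F$.

Let $F\in\mathcal C$ be symmetric. The two random measures in part 2 have second moments $p^{-1}\|F_Y\|_F^2$ and $\|F_Yv\|^2$, which are tight. For $h\in C_c^1(\mathbb R)$, Lemmas 5.4 and 5.5 give $h(F)\in\mathcal C$. Lemma 6.1 then shows that the measures converge to laws $\mu_F$ and $\nu_F$. For procedures these are compactly supported by Lemma 5.2.

Applying (2) to $h(F)$ gives
$$\Big|\int h\,d\nu_F\Big|\le\sqrt{1+\kappa D_*}\,\|h\|_{L^2(\mu_F)}.$$
The Riesz representation theorem yields the density and its bound. □

*Proof of Theorem 2.4(2).* Symmetrizing $F$ does not increase its error, so assume it is symmetric. Suppose that $\|F_Y-\Sigma\|\le\theta/2-\varepsilon$ with probability bounded below along a subsequence.

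On this event, all eigenvalues of $F_Y$ but one are at most $1+\theta/2-\varepsilon$. So $\mu_F$, and hence $\nu_F$, is supported in $(-\infty,1+\theta/2-\varepsilon]$. On the same event, $F_Y$ is bounded and $v^TF_Yv\ge1+\theta/2+\varepsilon$. So the mean of $\nu_F$ is at least $1+\theta/2+\varepsilon$, a contradiction. □

*Proof of Theorem 2.4(1).* Split the sample into two batches with $t_1s>s_*(\kappa)$, and apply Sections 4 and 5 to the first batch alone.

Let $\mathcal B$ be a finite set of bundles that is closed under transposition. Let $\xi$ be the unit vector proportional to $\sum_{\pi\in\mathcal B}w(\pi)\pi/\langle\pi,\pi\rangle$. By Lemma 4.4, $M=\ell(\xi)$ can be made arbitrarily large.

Choose a symmetric $Q\in\mathcal P$ with $Q\simeq[\xi]$. By (4), $Q^2\simeq[\xi\xi]+I$, where series composition is extended bilinearly. The definition of $\ell$ gives $\ell(\xi\xi)=M^2$. Lemma 6.1 now shows that, in probability,
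$$\|Q_Yv-Mv\|^2\to1,\qquad p^{-1}\|Q_Y\|_F^2\to1.$$

Take a symmetric procedure $F$ sufficiently close to $Q$. The corresponding quantities for $F$ converge to constants, by Lemma 6.1 applied to $(F-MI)^2$ and $F$. By (12), both constants are less than $4$.

Let $h:\mathbb R\to[0,1]$ be $C^1$ with $h(0)=0$, $h(1)=1$ and $|h'|\le2$. Put $H=h(F_Y/M)$. With probability tending to one,
$$\|H\|\le1,\qquad\|Hv-v\|\le4/M,\qquad\operatorname{Tr}H^2\le16p/M^2.$$
Define the procedure $\hat\Sigma=I+H(S_2-I)H$. Then
$$\hat\Sigma-\Sigma=H(S_2-\Sigma)H+\theta\,(Hvv^TH-vv^T).$$
The last term has norm at most $8\theta/M$.

Given $v$ and the first batch, $HS_2H$ is the sample covariance of $n_2$ independent $\mathcal N(0,\Sigma')$ vectors, where $\Sigma'=H\Sigma H$. By Koltchinskii and Lounici [13], for $t\ge1$ and with probability at least $1-e^{-t}$,
$$\|HS_2H-\Sigma'\|\le C\bigg(\sqrt{\frac{\|\Sigma'\|\operatorname{Tr}\Sigma'}{n_2}}+\frac{\operatorname{Tr}\Sigma'}{n_2}+\|\Sigma'\|\Big(\sqrt{\frac t{n_2}}+\frac t{n_2}\Big)\bigg).$$
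Here $\|\Sigma'\|\le1+\theta$ and $\operatorname{Tr}\Sigma'\le16(1+\theta)p/M^2$. Taking $t=\log n$ gives $\|\hat\Sigma-\Sigma\|\le C'/M$ with probability tending to one, where $C'$ does not depend on $M\ge1$. Choose $M>C'/\varepsilon$. □

*Proof of Proposition 2.7.* The scaled off-diagonal entries of $(S_1,\dots,S_r)$ are already asymptotically Gaussian, so Lemma 5.4(1) can be applied with $A=(S_1,\dots,S_r)$. The proof of Proposition 5.1 then shows that $F$, and $h(F)$ when $F$ is symmetric, are limits of noncommutative polynomials in the $S_a$ and in matrices $q[S_1,\dots,S_r]$, with $q$ an odd polynomial.

By (3) and (4), these involve only series compositions of links made of an odd number of parallel edges. Such links contribute $\sinh s$ to (6). The squared norm of $\ell$ on the span of $\mathbf 1$ and their series compositions is therefore
$$\sum_{d\ge0}(\kappa\sinh s)^d=(1-\kappa\sinh s)^{-1}.$$
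The preceding proofs of the lower bounds apply with this constant. □

## Appendix A. Combinatorial results

We prove Proposition 4.2. Subdivide each edge of a network by a vertex representing its column. The result is a simple bipartite graph whose edges correspond to entries of $X$. Throughout this appendix, vertices and edges refer to this graph. Three facts follow by induction from Definition 4.1:

- every vertex lies on a simple path between the terminals;
- the nonterminal vertices of a strand form a nonempty connected graph;
- a bundle has no cut vertex.

**Lemma A.1.** *Fix a simple bipartite graph in which some row vertices are marked and have prescribed indices. Let each edge carry the function $x$ or $x^2-1$ of the corresponding entry of $X$. Suppose there are $u$ unmarked vertices, of which $u_0$ are isolated. Then the sum over injective placements of the product of the edge functions has $L^2$ norm $O(p^{(u+u_0)/2})$.*

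*Proof.* The product of the terms for two placements has mean zero unless they use the same entries of $X$. In that case they use the same set of indices for the unmarked vertices that are not isolated. There are $O(p^{u-u_0}p^{2u_0})$ such pairs. □

To expand a product of two sums over placements, split it according to which vertices of the first factor receive the same index as vertices of the second. Merge these *matched* pairs, and let $b$ be their number. On each doubled edge write $x^2=1+(x^2-1)$, so that the edge is either deleted or kept. This gives boundedly many terms of the form in Lemma A.1.

*Proof of (3).* Let the two factors have $V$ nonterminal vertices in total. The normalization is of order $p^{-V/2}$, and a term has $V-b$ unmarked vertices. Its $L^2$ norm is therefore $O(p^{(u_0-b)/2})$. Only matched vertices can become isolated, so the term is negligible unless all of them do.

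The case $b=0$ gives the first term of (3). Suppose $b>0$ and all matched vertices are isolated. Every edge at a matched vertex is then doubled and deleted, so its nonterminal neighbors in both factors are matched too. By connectedness, the matching is an isomorphism from $\sigma$ onto one of the $\sigma_l$. Summing over the isolated vertices cancels the normalization of these two strands, up to a factor $1+O(1/p)$. This gives the sum in (3). □

*Proof of (4).* Put $\beta=\pi_1\cdots\pi_d$. The factors $\pi$ and $\beta$ share a terminal $c$, whose index is summed. Their outer terminals have indices $i$ and $j$ and are marked. If $\pi\beta$ has $V$ vertices, the normalization is of order $p^{-(V-1)/2}$.

Let $b$ count the matched pairs other than $c$; these may involve the outer terminals. There are $V-2-b$ unmarked vertices when $i\ne j$, and $V-1-b$ when $i=j$. By Lemma A.1, the entries of a term have size
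$$O\big(p^{-1/2}p^{(u_0-b)/2}\big)\ \text{ if }i\ne j,\qquad O\big(p^{(u_0-b)/2}\big)\ \text{ if }i=j.$$
In both cases the term is negligible in $\|\cdot\|_2$ unless $u_0\ge b$.

Call $c$ and the matched vertices *shared*; there are $b+1$ of them. The set $Z$ of isolated unmarked vertices consists of shared vertices. Follow a path in $\pi$ from its outer terminal to $c$. The first shared vertex $x$ on it is either marked or has an edge that is not doubled, so $x\notin Z$. In a nonnegligible term, $Z$ therefore consists of all shared vertices except $x$.

The case $b=0$ gives $[\pi\beta]$. Suppose $b>0$. All edges at vertices of $Z$ are doubled, so in each factor $Z$ is a union of components of the graph with $x$ removed. Every such component contains a terminal, and the outer terminal is not in $Z$. Hence $x\ne c$, and $Z$ is the component of $c$ in both factors.

It follows that, in each factor, $x$ is a cut vertex or the outer terminal, and that the matching is an isomorphism between the parts lying between $c$ and $x$. There are two possibilities.

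*The vertex $x$ is the outer terminal of $\pi$.* Then the initial part of $\beta$ is isomorphic to the single link $\pi^T$, so it is $\pi_1$. There are $\langle\pi^T,\pi_1\rangle$ such matchings. Summing over $Z$ cancels the normalization of the deleted links and leaves $(1+O(1/p))[\pi_2\cdots\pi_d]$. This term lies on the diagonal exactly when $d=1$, in which case it is $(1+O(1/p))I$.

*The vertex $x$ is a cut vertex of $\pi$.* Then $\pi=\pi_1=e_a$ for some $a$, and $x$ is its column vertex. Only $c$ is isolated. Summing over $c$ gives $p(1+O(1/p))$, while the normalization of $[\pi]$ is $(pn_a)^{-1/2}$. What remains is $(\sqrt{\gamma/t_a}+o(1))[\beta]$.

These are the remaining terms of (4). □
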